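# Rank criteria for the order of a Gaussian mixture with unknown variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order of a Gaussian translation mixture can be read from the rank of a Hankel matrix of expectations. We ask whether any matrix of expectations plays this role for univariate Gaussian mixtures with unknown, possibly unequal variances, and at what cost. We first enlarge the Hankel matrix so that it characterizes the order of every such mixture. This gives a strongly consistent estimator which fits no mixture and needs no bound on the order or on the parameters. We then consider an arbitrary matrix of expectations, built from $N$ statistics, whose rank is at most $k$ under each single Gaussian distribution. Its rank under any mixture is at most $k(k+1)/2$, which is attained, and at most $k\sqrt{3N}$. A rank above $pk$ proves that there are more than $p$ populations. The least $k$ for which this can happen is exactly $2p$, and the least $N$ is of order $p^2$. With trigonometric moments it never happens for $p\ge2$.

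*Keywords:* Gaussian mixture; Hankel matrix; heat equation; order estimation; rank methods

## 1. Introduction

Counting the populations of a mixture without estimating their parameters is possible when their number is the rank of a matrix of moments.

Let $G_\theta$, $\theta=(m,v)$, be the Gaussian distribution on $\mathbb R$ with mean $m$ and variance $v>0$. A Gaussian mixture of order $r$ is a probability distribution

$$Q=\sum_{i=1}^r\pi_iG_{\theta_i},\qquad \pi_i>0,\qquad \theta_i=(m_i,v_i)\ \text{distinct}.\tag{1}$$

We write $Q(\psi)=\int\psi\,dQ$.

Suppose first that the variances are equal and known. The Hankel matrix of the mixing distribution is then the expectation of a matrix of statistics, and each population contributes rank one. The estimator of Dacunha-Castelle and Gassiat (1997) rests on this fact, as does earlier work of Lindsay (1989). In their Section 3.5, Dacunha-Castelle and Gassiat note that the construction breaks down for (1), because the moments of $Q$ do not determine those of the mixing distribution.

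We ask whether this is a defect of one construction or a property of the model. Let $\Psi(x)$ be any matrix of statistics. If $G_\theta(\Psi)$ has rank at most $k$ for all $\theta$, then $\operatorname{rank}Q(\Psi)>pk$ implies $r>p$. We call such an argument a *rank criterion*. Our results are the following.

(1) Rank criteria exist for (1). They lead to an estimator of $r$ with exponential error bounds.

(2) A rank criterion which proves $r>p$, even for one mixture, must have $k\ge2p$ and at least $2p^2+1$ rows and columns. Both values are attained by a criterion which succeeds for almost every mixture of each order $r>p$.

(3) Such a criterion must involve more than $p^2/3$ linearly independent statistics. The criterion in (2) uses at most $2p^2+3p-1$. In contrast, the moments up to order $4p$ already distinguish any mixture of order $p+1$ from any mixture of smaller order.

(4) No rank criterion based on trigonometric moments can prove $r>2$.

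Let us describe the earlier work. Consistent estimators of the order can be obtained by fitting mixtures of increasing size (Keribin 2000; James *et al.* 2001). Among methods that fit nothing, the sharpest results we know are the minimax bounds of Gassiat and Naulet (2026). They use a Toeplitz operator and assume a known common covariance. For unknown variances, Améndola *et al.* (2016) characterized the moments of a *single* Gaussian distribution by the rank of a matrix, which is the case $d=1$ of (2) below. For two components they obtained an equation of degree 39 by elimination.

Our matrices come from multiplying derivatives by monomials. This is the device of shifted derivatives, used for sums of powers of polynomials by Kayal *et al.* (2015) and García-Marco *et al.* (2017). Linear relations of this type were noted by di Dio (2019) for mixtures with a common variance, and Liu and Moitra (2021) applied differential operators to generating functions of Gaussian mixtures.

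The main contribution of this paper lies in the lower bounds, for which we know no precedent in this model. General limitations of rank methods were found by Efremenko *et al.* (2018) and explained by Buczyński (2026) through finite subschemes. On a smooth surface these subschemes are limits of sets of distinct points (Fogarty 1968), so that theory gives no obstruction here once there are more than $3p$ statistics. Our obstructions come from the heat equation.

For (2) we use an overdetermined differential system. For (3) and (4) we use operator scaling (Kempf and Ness 1979; Gurvits 2004) followed by a fourth-moment estimate. This scheme appears in Dvir *et al.* (2018), and scaling was recently applied to rank methods by Lovitz (2026) and Reardon-Smith (2026). Result (4) is a close relative of the latter's theorem on projective 2-designs. Result (3) needs two further ingredients: a reduction of arbitrary statistics to Hermite functions, and a matrix inequality of the type introduced by Strichartz (1977).

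Section 2 presents the matrices and the estimator. Section 3 determines the cost of a rank criterion. Section 4 discusses the computation of the parameters and the limits of the results. The proofs are collected in Section 5.

## 2. General method of estimation

Let $c_j=Q(x^j)$, and let

$$F(s)=Q(e^{sx})=\sum_{i=1}^r\pi_ig_i(s),\qquad g_i(s)=\exp(m_is+v_is^2/2).$$

The columns of the Hankel matrix $(c_{j+b})$ list the derivatives at $0$ of $F,F',F'',\dots$ We add the columns corresponding to the functions $s^aF^{(b)}(s)$. Thus $W(Q,d,\ell)$ is the matrix with rows $0\le j<\ell$, columns $(a,b)$ with $a,b\ge0$ and $a+b\le d$, and entries

$$W(Q,d,\ell)_{j,(a,b)}=\frac{d^j}{ds^j}\{s^aF^{(b)}(s)\}\Big|_{s=0}=\frac{j!}{(j-a)!}\,c_{j-a+b}.\tag{2}$$

The entry is $0$ when $a>j$.

Each $s^ag_i^{(b)}$ is the product of $g_i$ and a polynomial of degree at most $d$. Hence

$$\operatorname{rank}W(Q,d,\ell)\le\dim\operatorname{span}\{s^aF^{(b)}:a+b\le d\}\le r(d+1).\tag{3}$$

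This bound is linear in $d$, whereas the number of columns is quadratic. For $p\ge1$, put

$$d_p=p(p+1)/2,\qquad I_p=\{(a,b):\ b\le p,\ a+b\le d_p\}.$$

**Theorem 1.** *Let $Q$ be a Gaussian mixture of order $r$.*

(i) *The functions $s^aF^{(b)}$, $(a,b)\in I_p$, are linearly dependent if and only if $r\le p$.*

(ii) *If $\ell\ge2r(d+1)-1$, the columns of $W(Q,d,\ell)$ satisfy the same linear relations as the functions $s^aF^{(b)}$, $a+b\le d$.*

Given an upper bound on $r$, the order is therefore characterized by the degeneracy of finite moment matrices. Without such a bound no fixed set of moments suffices: by Gauss quadrature, a Gaussian distribution shares its first $2r-1$ moments with a mixture of order $r$. For estimation we thus work with the functions themselves.

To obtain bounded statistics, define for any probability distribution $P$

$$F_P(s)=P(e^{sx-x^2/2}).$$

The measure $e^{-x^2/2}dQ$ is proportional to a Gaussian mixture of the same order as $Q$, with parameters $(m_i,v_i)/(1+v_i)$. Let $L(P,p)$ be the square root of the least eigenvalue of the Gram matrix

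$$\left(\int_{-1}^1s^{a+a'}F_P^{(b)}(s)F_P^{(b')}(s)\,ds\right)_{(a,b),(a',b')\in I_p}.$$

Theorem 1 gives

$$r=\min\{p\ge1:\ L(Q,p)=0\}.$$

Let $\hat Q_n$ be the empirical distribution of $n$ independent observations from $Q$. Let $A(p)$ be positive, strictly increasing and unbounded, and let $l(n)>0$. Following the penalization of Dacunha-Castelle and Gassiat, define $\hat r_n$ as the least minimizer over $p\ge1$ of

$$J_n(p)=L(\hat Q_n,p)+A(p)l(n).$$

**Theorem 2.** *For each $r$ there is $\kappa_r>0$ such that, for every Gaussian mixture of order $r$ and every $n$,*

$$P(\hat r_n>r)\le2\exp\big[-\kappa_r\{A(r+1)-A(r)\}^2\,n\,l(n)^2\big].$$

*If $r\ge2$, $\delta=L(Q,r-1)$ and $A(r)l(n)\le\delta/2$, then*

$$P(\hat r_n<r)\le2\exp(-\kappa_rn\delta^2/16).$$

*In particular, $\hat r_n\to r$ a.s. if $l(n)\to0$ and $nl(n)^2/\log n\to\infty$.*

If a null set of parameters may be neglected, a much smaller matrix is enough. Define

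$$\Delta_p(Q)=\det W\big(Q,\,2p-1,\,p(2p+1)\big).$$

This matrix is square and involves the moments up to order $2p^2+3p-2$. For instance, $\Delta_1$ is the third cumulant, up to sign.

**Theorem 3.** *If $r\le p$, then $\Delta_p(Q)=0$. For each $r>p$, $\Delta_p$ is a non-zero polynomial function of the parameters of (1). Hence it is non-zero for Lebesgue-almost every mixture of order $r$.*

## 3. The cost of a rank criterion

In this section the parameters $\theta_i$ range over an arbitrary non-empty open set $\Theta\subset\mathbb R\times\,]0,\infty[$, which may be as small as one wishes.

**Definition.** *Let $\Psi$ be a finite matrix of complex functions on $\mathbb R$, integrable under every $G_\theta$, $\theta\in\Theta$. Let $N(\Psi)$ be the dimension of the span of its entries, modulo Lebesgue-null functions, and let*

$$k(\Psi)=\max_{\theta\in\Theta}\operatorname{rank}G_\theta(\Psi).$$

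*We say that $\Psi$ detects more than $p$ populations at $Q$ if $\operatorname{rank}Q(\Psi)>p\,k(\Psi)$.*

For comparison, when the variance is known, the Hankel matrix does this with $k=1$, $p+1$ rows and $2p+1$ statistics.

### 3.1. The rank of one population

**Theorem 4.** *For every $\Psi$, with $k=k(\Psi)$, and every mixture $Q$,*

$$\operatorname{rank}Q(\Psi)\le k(k+1)/2.$$

*For every $k\ge1$ this bound is attained by a matrix (2) with $d=k-1$.*

For $k=1$ the rank never exceeds one. Thus no choice of statistics restores the Hankel method in its original form.

### 3.2. The number of statistics

**Theorem 5.** *For every $\Psi$ and every mixture $Q$,*

$$\operatorname{rank}Q(\Psi)\le k(\Psi)\sqrt{3N(\Psi)}.$$

The size of the matrix is not restricted, and the statistics need not be polynomials.

**Corollary.** *Let $p\ge1$. If $\Psi$ detects more than $p$ populations at some mixture, then $\Psi$ has at least $2p^2+1$ rows and columns, and*

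$$k(\Psi)\ge2p,\qquad N(\Psi)>p^2/3.$$

*Conversely, there is a square matrix of polynomials of size $2p^2+1$, with $k(\Psi)=2p$ and $N(\Psi)\le2p^2+3p-1$, which detects more than $p$ populations at almost every mixture of each order $r>p$.*

*Proof.* Detection forces $k\ge1$, $pk<k(k+1)/2$ and $pk<k\sqrt{3N}$. This gives the first part. For the second, take a submatrix of size $2p^2+1$ of the matrix defining $\Delta_p$ which is invertible at one mixture of order $p+1$. Its determinant is a non-zero polynomial for each $r>p$, as one sees by setting the extra weights to zero. By (3), it has $k\le2p$. □

### 3.3. Trigonometric moments

With a known variance, Toeplitz matrices can replace Hankel matrices, and Dacunha-Castelle and Gassiat prefer them when there are many populations. With unknown variances the two kinds of moments behave very differently.

**Theorem 6.** *Let $\Psi\ne0$, and suppose that its entries are finite linear combinations of functions $e^{i\omega x}$, $\omega\in\mathbb R$. Then $\operatorname{rank}Q(\Psi)<2k(\Psi)$ for every mixture $Q$. In particular, $\Psi$ never detects more than two populations.*

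**Remark.** Detecting more than one population is possible. With $\gamma_j=Q(e^{ijx})$, the matrix

$$\begin{pmatrix}\gamma_1&\gamma_2&0\\0&\gamma_5&\gamma_3\\-\gamma_7&0&\gamma_6\end{pmatrix}$$

has determinant $\gamma_1\gamma_5\gamma_6-\gamma_2\gamma_3\gamma_7$. This vanishes under each $G_\theta$, since $\{1,5,6\}$ and $\{2,3,7\}$ have the same sum and the same sum of squares. It does not vanish identically on the mixtures $(G_{m,v}+G_{m,v'})/2$.

## 4. Further considerations

### 4.1. Computing the parameters

As in Prony's method, a null vector of the matrix yields the populations. No genericity is needed.

**Proposition 1.** *Let $Q$ be a Gaussian mixture of order $r\le R$, with $R$ known. Its order and parameters can be obtained from its exact moments up to order $4R^2+2R-3$ by solving linear systems and polynomial equations in one variable of degree at most $2R-1$.*

### 4.2. A common unknown variance

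The definition of $k(\Psi)$ involves only single Gaussian distributions. The upper bounds of Theorems 4–6 therefore apply to translation mixtures with a common unknown variance. For that model Dacunha-Castelle and Gassiat search over the variance. A rank criterion which avoids this search needs more than $p^2/3$ statistics.

### 4.3. Limits of the results

The lower bounds concern rank criteria as defined above. They do not apply to general nonlinear functions of the moments.

The exceptional set in Theorem 3 is not empty. A mixture with common variance $v$ satisfies $\prod_i(d/ds-m_i-vs)F=0$, so that $\Delta_p=0$ if $r\le2p-1$. Theorem 1 detects *every* mixture of order $p+1$, with $k\le d_p+1$ and $O(p^3)$ moments. We do not know whether these larger values are necessary for that task. We have also not determined the best constant in Theorem 5.

Finally, the quantity $\delta$ in Theorem 2 may be very small, and we make no claim of statistical efficiency.

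## 5. Proofs

The functions $g_i$ are linearly independent over the polynomials, as their growth at $+\infty$ shows. Hence a differential operator with polynomial coefficients which annihilates $F$ annihilates each $g_i$. We also use the fact that a non-zero operator of order $b$ has at most $b$ linearly independent entire solutions.

**Lemma 1.** *Let $E=\sum_{i=1}^rP_ig_i\not\equiv0$, where the $P_i$ are real polynomials of degree at most $d$. Then $E^{(j)}(0)\ne0$ for some $j\le2r(d+1)-2$.*

*Proof.* Kalai *et al.* (2010) proved that a non-trivial linear combination of $K$ Gaussian densities with distinct variances has at most $2K-2$ real zeros. Let $\varphi_{m,v}$ be the density of $G_{m,v}$. Then $E(s)=\int e^{sx}f(x)\,dx$, where $f=\sum_iP_i(\partial_m)\varphi_{m_i,v_i}$.

Replace derivatives by finite differences and perturb the variances. This exhibits $f$ as a pointwise limit of combinations as above, with $K=r(d+1)$. So $f$ changes sign at most $2K-2$ times. There is then a non-zero polynomial $P$ of degree at most $2K-2$ with $Pf\ge0$, and $\int Pf>0$. □

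With $d=0$ and at most $2p+1$ terms, the lemma gives the known statement on $4p$ moments quoted in the introduction.

**Proof of Theorem 1.** We have

$$|I_p|=(p+1)(d_p+1)-p(p+1)/2=p(d_p+1)+1.$$

If $r\le p$, the functions are dependent by (3). Conversely, a linear relation is a non-zero operator of order at most $p$ which annihilates $F$. It annihilates $g_1,\dots,g_r$, so $r\le p$. Part (ii) is Lemma 1, applied to linear combinations of the $s^aF^{(b)}$. □

**Proof of Theorem 2.** Let $\xi(x)$ be the element $(s^ax^be^{sx-x^2/2})_{(a,b)\in I_r}$ of the Hilbert space $L^2[-1,1]^{I_r}$. Its norm is bounded by a constant $C_r$. Put $Z=\|\hat Q_n(\xi)-Q(\xi)\|$.

For $n$ independent centred Hilbert-valued variables of norm at most $C$, the norm of the average is at least $z$ with probability at most $2\exp\{-nz^2/(2C^2)\}$ (Pinelis 1994). Thus

$$P(Z\ge z)\le2\exp(-\kappa_rnz^2),\qquad\kappa_r=1/(8C_r^2).$$

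Now $L(P,p)$ is the minimum of $\|\sum_{I_p}\lambda_{ab}s^aF_P^{(b)}\|$ over unit vectors $\lambda$, and the sets $I_p$ increase. So $L(P,p)$ is non-increasing in $p$, and $|L(\hat Q_n,p)-L(Q,p)|\le Z$ for $p\le r$.

We use $J_n(\hat r_n)\le J_n(r)$. If $\hat r_n>r$, it gives $\{A(r+1)-A(r)\}l(n)\le Z$. If $\hat r_n<r$, it gives $\delta-Z\le Z+A(r)l(n)$, hence $Z\ge\delta/4$. Both bounds follow. Since $\delta>0$, the Borel–Cantelli lemma gives the convergence. □

**Proof of Theorem 3.** If $r\le p$, the rank is at most $2p^2<p(2p+1)$ by (3).

For the converse, write $e_v(s)=e^{vs^2/2}$. Let $F$ be the average of $e_{v_0},\dots,e_{v_p}$, with distinct $v_i>0$. We claim that the functions $s^aF^{(b)}$, $a+b\le2p-1$, are independent.

A relation is an operator $\Lambda=\sum\lambda_{ab}s^a(d/ds)^b$ which annihilates each $e_{v_i}$. By parity, the terms with $a+b$ even and those with $a+b$ odd do so separately. We may multiply the odd part by $s$. It is thus enough to prove $\Lambda=0$ when all its terms have $a+b$ even and at most $2p$. In that case

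$$\Lambda e_v=\sum_{j=0}^p\alpha_j(v)s^{2j}e_v$$

with polynomials $\alpha_j$. For $w>\max v_i$ and $v<w$,

$$(w-v)^{p+1/2}\int e^{-ws^2/2}\Lambda e_v(s)\,ds=\sum_{j=0}^p\beta_j\alpha_j(v)(w-v)^{p-j},\tag{4}$$

where $\beta_j=\int s^{2j}e^{-s^2/2}ds>0$.

After integration by parts, the integral in (4) is that of $e_v$ against a fixed bounded function. It is therefore $O(|v|^{-1/2})$ as $v\to-\infty$. So the polynomial (4) has degree at most $p$ in $v$. It vanishes at $v_0,\dots,v_p$, hence identically. As this holds for all large $w$, every $\alpha_j$ is zero. Then $\Lambda$ annihilates all the $e_v$, so $\Lambda=0$. This proves the claim.

The Wronskian of these independent entire functions is non-zero at some real $s_0$. The function $F(s+s_0)/F(s_0)$ is the generating function of a mixture $Q'$ of order $p+1$. The space spanned by the operators $s^a(d/ds)^b$, $a+b\le2p-1$, is translation invariant. Hence $\Delta_p(Q')\ne0$. For $r>p+1$, set the extra weights to zero. □

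**Proof of Proposition 1.** Put $d=2R-1$. By (3), $W(Q,d,4R^2-1)$ has a non-zero null vector $\lambda$. By Theorem 1(ii), the corresponding operator $\Lambda$ annihilates $F$, hence each $g_i$.

For $g=\exp(ms+vs^2/2)$, the function $\Lambda g/g$ is a polynomial in $(s,m,v)$, of degree at most $d$ in $m$. Let $h$ be the largest $a+b$ with $\lambda_{ab}\ne0$. The coefficient of $s^h$ is the non-zero polynomial $\sum_{a+b=h}\lambda_{ab}v^b$. For each of its positive roots $v$, the condition $\Lambda g=0$ is a system of polynomial equations in $m$ alone.

There are at most $d$ solutions $(m,v)$ in all, since $\Lambda$ has order at most $d$, and they include the $\theta_i$. By Lemma 1 with constant $P_i$, the moments $c_0,\dots,c_{2d-2}$ determine linearly the weights of the real solutions. Those with non-zero weight are the populations. □

For the remaining proofs, fix $\theta_0=(m_0,v_0)\in\Theta$. Let $\psi$ be integrable under every $G_\theta$, $\theta\in\Theta$, and put $f(m,v)=G_{m,v}(\psi)$. By domination with a slightly larger variance, $f$ is holomorphic near $\theta_0$. We have

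$$\partial_vf=\tfrac12\partial_m^2f,\tag{5}$$

and, by uniqueness of Laplace transforms,

$$f(\cdot,v_0)=0\text{ near }m_0\quad\Longrightarrow\quad\psi=0\text{ a.e.}\tag{6}$$

**Proof of Theorem 4.** Take $d=k-1$, a mixture of order $k$, and $\ell$ large. No non-zero operator of order less than $k$ annihilates $F$. By Theorem 1(ii), the $k(k+1)/2$ columns of (2) are independent, while the rank under each $G_\theta$ is $k$. It remains to prove the inequality.

*Step 1: two differential systems.* Put $t=v/2$, $\partial=\partial_m$ and $H=\partial_t-\partial^2$. Let $\mathbb K$ be the field of germs at $\theta_0$ of meromorphic functions of $(m,t)$. The matrix $M=G_\theta(\Psi)$ satisfies $HM=0$. We may replace $k$ by the rank of $M$ over $\mathbb K$, which is not larger. By (6), we may assume $k\ge1$.

Factor $M=U^{\mathrm T}\tilde U$, where $U$ and $\tilde U$ have $k$ rows and rank $k$. Let $\mathcal U,\tilde{\mathcal U}\subset\mathbb K^k$ be the $\mathbb C$-spans of their columns. For $u\in\mathcal U$ and $\tilde u\in\tilde{\mathcal U}$,

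$$0=H(u\cdot\tilde u)=Hu\cdot\tilde u+u\cdot H\tilde u-2\,\partial u\cdot\partial\tilde u.\tag{7}$$

So the $\mathbb K$-span of the vectors $(u,\partial u,Hu)$ and that of the vectors $(\tilde u,\partial\tilde u,H\tilde u)$ are orthogonal for a non-degenerate form on $\mathbb K^{3k}$. Write their dimensions as $k+e$ and $k+\tilde e$. Then

$$e,\tilde e\ge0,\qquad e+\tilde e\le k.\tag{8}$$

If $(0,0,z)$ lies in the first span, (7) gives $z\cdot\tilde u=0$ for all $\tilde u$, so $z=0$. Consequently the vectors $(u,\partial u)$ span a space of dimension $k+e$, and there are matrices $T_0,T_1$ over $\mathbb K$ such that

$$\partial_tu=Tu\quad(u\in\mathcal U),\qquad T=\partial^2+T_1\partial+T_0.$$

Everything below has a counterpart for $\tilde{\mathcal U}$, denoted by a tilde.

*Step 2: prolongation.* Let $D=\mathbb K[\partial]$ be the ring of differential operators in $m$. It is a left and right principal ideal domain. It therefore has a skew field of fractions, which defines the rank of a module, and its finitely generated torsion-free modules are free (Jacobson 1943, Chapter 3).

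Rows $P\in D^k$ act on columns $u\in\mathbb K^k$. The leading coefficient of a row of order $i$ is its coefficient of $\partial^i$, a vector of $\mathbb K^k$. Rows with $\mathbb K$-independent leading coefficients are $D$-independent. Define

$$\tau P=P_t+PT,\qquad\eta P=\tau P-\partial^2P,$$

where $P_t$ is obtained by differentiating the coefficients. For $u\in\mathcal U$ and $a\in D$,

$$(\tau P)u=\partial_t(Pu),\qquad\tau(aP)=a_tP+a\,\tau P.\tag{9}$$

The map $\eta$ commutes with $\partial$ and raises the order by at most one.

The rows of order at most one which annihilate $\mathcal U$ form a $\mathbb K$-space with a basis $P_1,\dots,P_{k-e}$. Their coefficients of $\partial$ are independent, because $\mathcal U$ spans $\mathbb K^k$. Let $R_j$ be the left module generated by the $\eta^iP_h$ with $i\le j$. It annihilates $\mathcal U$, and $\tau R_j\subset R_{j+1}$. Take the first $j$ with $\operatorname{rank}R_{j+1}=\operatorname{rank}R_j$, and put

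$$R=\{P\in D^k:\ aP\in R_j\text{ for some }a\in D\setminus\{0\}\}.$$

This module contains $R_{j+1}$, and $D^k/R$ is torsion-free. If $aP\in R_j$ with $a\ne0$, then $a\,\tau P=\tau(aP)-a_tP\in R$. So $\tau R\subset R$.

Write $\operatorname{rank}R=k-q$, where $0\le q\le e$. Extend $P_1,\dots,P_{k-e}$ to a maximal independent family by adding generators $\eta^iP_h$ for $i=1,\dots,j$ in turn. Each level contributes at least one. The $e-q$ added rows thus have orders at most $2,3,\dots,e-q+1$, and the sum of all the orders is at most

$$\sigma=k-q+\frac{(e-q)(e-q+1)}2.\tag{10}$$

Let $S\subset R$ be the module generated by this family. It annihilates $\mathcal U$. For large $i$, the elements of $S$ of order at most $i$ form a $\mathbb K$-space of dimension at least $(k-q)(i+1)-\sigma$. For $R$ this dimension is at most $(k-q)(i+1)$, since the leading coefficients in each order span a space of dimension at most $k-q$. Hence $\dim_{\mathbb K}R/S\le\sigma$.

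*Step 3: a subspace of small codimension.* Let $\mathcal U_0=\{u\in\mathcal U:Ru=0\}$. We claim that

$$\dim_{\mathbb C}\mathcal U/\mathcal U_0\le\sigma.\tag{11}$$

Each $u\in\mathcal U$ defines a $\mathbb K$-linear form $P\mapsto Pu$ on $R/S$. It suffices to show that $\mathbb K$-dependent forms of this kind are $\mathbb C$-dependent.

Take a shortest relation $\sum_ia_iPu_i=0$, valid for all $P\in R$, with $a_1=1$. Apply $\partial$ and subtract the relation for $\partial P$. This gives the shorter relation $\sum_i(\partial a_i)Pu_i=0$, so all $\partial a_i$ vanish. The same argument with $\partial_t$ and $\tau P$ shows that all $\partial_ta_i$ vanish. Thus $a_i\in\mathbb C$, and (11) follows.

*Step 4: $\mathcal U_0\cdot\tilde{\mathcal U}_0=0$.* Let $E=D^k/R$ and $\tilde E=D^k/\tilde R$. The maps $\partial$ and $\tau$ act on $E\otimes_{\mathbb K}\tilde E$ by the Leibniz rule, and

$$(\tau-\partial^2)(z\otimes\tilde z)=\eta z\otimes\tilde z+z\otimes\tilde\eta\tilde z-2\,\partial z\otimes\partial\tilde z.\tag{12}$$

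Let $b=\sum_i\epsilon_i\otimes\epsilon_i$, where the $\epsilon_i$ are the coordinate rows. Formula (12) represents $(\tau-\partial^2)b$ by a tensor of rows of order at most one. By (7), this tensor vanishes on $\mathcal U\times\tilde{\mathcal U}$. It is therefore a sum of terms $P_h\otimes\cdot$ and $\cdot\otimes\tilde P_h$. Hence

$$(\tau-\partial^2)b=0\quad\text{in }E\otimes\tilde E.\tag{13}$$

We show that (13) forces $b=0$. For non-zero $z\in E$, let $\operatorname{ord}z$ be the least order of a representative. The sequence $\operatorname{ord}(\partial^jz)-j$ is non-increasing.

It is also bounded below. Indeed, fix a $D$-basis of the free module $E$, and let $C$ bound the orders of the coordinates of the $\epsilon_i$. Some coordinate of $\partial^jz$ has order at least $j$, so $j\le\operatorname{ord}(\partial^jz)+C$. We may thus define

$$\deg z=\lim_{j\to\infty}\{\operatorname{ord}(\partial^jz)-j\}\ge-C,\qquad\deg0=-\infty.$$

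For large $j$ we have $\operatorname{ord}(\partial^iz)\le\deg z+j$ for all $i\le j$. By the Leibniz formula, the sets $\{\deg\le h\}$ are then $\mathbb K$-subspaces. They form an exhaustive filtration, bounded below, and

$$\deg\partial z=\deg z+1,\qquad\deg\eta z\le\deg z+1.$$

In particular, $\partial$ induces an injective $\mathbb K$-linear map on the associated graded space. The same holds for $\tilde E$.

Filter $E\otimes\tilde E$ by total degree, and suppose that $b\ne0$ has degree $h$. By (12), the class of $(\tau-\partial^2)b$ in degree $h+2$ is the image of the class of $b$ under $-2\,\partial\otimes\partial$. This map is injective, which contradicts (13). So $b=0$. Elements $u\in\mathcal U_0$ and $\tilde u\in\tilde{\mathcal U}_0$ define linear forms on $E$ and $\tilde E$, and evaluating $b$ gives $u\cdot\tilde u=0$.

*Step 5: conclusion.* For constant vectors $\alpha$ and $\beta$, the identity $(U\alpha)\cdot(\tilde U\beta)=0$ implies $\alpha^{\mathrm T}Q(\Psi)\beta=0$, by (6).

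If $q=0$, then $R=D^k$ and $\mathcal U_0=0$. Also $e\le k-1$, since $e=k$ gives $R=0$. By (10) and (11),

$$\operatorname{rank}Q(\Psi)\le\dim_{\mathbb C}\mathcal U\le k+\frac{k(k-1)}2=\frac{k(k+1)}2.$$

The case $\tilde q=0$ is symmetric.

If $q,\tilde q\ge1$, then $e,\tilde e\ge1$. By Steps 3 and 4, the bilinear form $Q(\Psi)$ vanishes on a product of subspaces of codimensions at most $\sigma$ and $\tilde\sigma$. Using (8) and (10),

$$\operatorname{rank}Q(\Psi)\le2(k-1)+\binom e2+\binom{\tilde e}2\le2(k-1)+\binom{k-1}2=\frac{k(k+1)}2-1.\qquad\square$$

The last two theorems rest on the following standard scaling lemma. From now on, $\|\cdot\|$ is the Euclidean or Frobenius norm.

**Lemma 2.** *Let $B_0,\dots,B_{N-1}$ be complex $\rho\times\rho$ matrices whose span contains an invertible matrix. There are $\rho\times\rho$ matrices $A_j$ such that*

$$\sum_jA_jA_j^*=\sum_jA_j^*A_j=I\tag{14}$$

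*and $\operatorname{rank}\sum z_jA_j\le\operatorname{rank}\sum z_jB_j$ for all $z\in\mathbb C^N$.*

*Proof.* Let $\mathcal O$ be the closure of the set of tuples $(SB_jT)_j$ with $\det S=\det T=1$. The rank inequalities hold on $\mathcal O$. For each $z$, $\det\sum z_jA_j$ is constant on $\mathcal O$, so $0\notin\mathcal O$.

Choose $(A_j)\in\mathcal O$ minimizing $\sum\|A_j\|^2$. For $Y$ Hermitian of trace zero, the derivative of $\sum\|e^{tY}A_j\|^2$ at $t=0$ vanishes. So $\sum A_jA_j^*$ is scalar, and similarly so is $\sum A_j^*A_j$. They have the same positive trace, and we normalize. □

Let $h_j$ be the orthonormal Hermite functions, with $h_0=\pi^{-1/4}e^{-x^2/2}$. Write $\langle\cdot\rangle$ for the average over $\phi\in[0,2\pi]$.

**Lemma 3.** *Assume (14), and put $M(x,\phi)=\sum_je^{ij\phi}h_j(x)A_j$ and $Y=MM^*$. Then*

$$\Big\langle\int\operatorname{tr}Y(x,\phi)^2\,dx\Big\rangle\le\frac{\sqrt2}{\pi}\,\rho.$$

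*Proof.* The Fourier transform of $Y$ in $x$ is

$$\hat Y(s,\phi)=\sum_{j,l}e^{i(j-l)\phi}\chi_{jl}(s)A_jA_l^*,\qquad\chi_{jl}(s)=\int e^{isx}h_j(x)h_l(x)\,dx.$$

Put $g(s)=\rho^{-1}\langle\|\hat Y(s,\phi)\|^2\rangle$. We use each identity in (14) once.

First, $\int Y\,dx=\sum A_jA_j^*=I$. For unit vectors $\alpha$ and $\beta$, the Cauchy–Schwarz inequality gives

$$|\alpha^*\hat Y\beta|\le\int\|M^*\alpha\|\,\|M^*\beta\|\,dx\le1.$$

So $\hat Y$ is a contraction, and $0\le g\le1$.

Second, with $y=s^2/2$ and $L_l^{(a)}$ the Laguerre polynomials, we have the classical formula (see Folland 1989, Chapter 1)

$$\chi_{l+a,l}(s)=\chi_{l,l+a}(s)=\Big(\frac{l!}{(l+a)!}\Big)^{1/2}\Big(\frac{is}{\sqrt2}\Big)^aL_l^{(a)}(y)\,e^{-y/2}.$$

The orthogonality of these polynomials gives $\int\chi_{jl}\overline{\chi_{j'l'}}\,|s|\,ds=2\delta_{jj'}$ whenever $j-l=j'-l'$. The average over $\phi$ removes the other cross terms. Hence

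$$\int|s|\,g(s)\,ds=\frac2\rho\sum_{j,l}\|A_jA_l^*\|^2=\frac2\rho\operatorname{tr}\Big(\sum_jA_j^*A_j\Big)^2=2.$$

Since $g\le g|s|/\sqrt2+(1-|s|/\sqrt2)_+$, we obtain $\int g\le2\sqrt2$. By Plancherel's formula, the quantity to be bounded equals $(\rho/2\pi)\int g$. □

**Proof of Theorem 5.** Let $\rho=\operatorname{rank}Q(\Psi)\ge1$. Passing to a submatrix increases neither $k$ nor $N$, so we may assume that $Q(\Psi)$ is invertible of size $\rho$. Write $\Psi=\sum_{j=0}^{N-1}\psi_jB_j$ a.e., with independent $\psi_j$. The span of the $B_j$ contains $Q(\Psi)$.

*Step 1: reduction to Hermite functions.* Let $f_j(m,v)=G_{m,v}(\psi_j)$. By (6), the analytic functions $f_j(\cdot,v_0)$ are independent. After moving $m_0$ slightly, their Wronskian is non-zero at $m_0$. After a change of basis,

$$\partial_m^lf_j(\theta_0)=\delta_{jl},\qquad0\le j,l<N.$$

Taylor's formula and (5) then give, for real $x$ and $y$,

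$$\lim_{\varepsilon\to0}\varepsilon^{-j}f_j(m_0+\varepsilon x,v_0+\varepsilon^2y)=p_j(x,y):=\sum_{a+2b=j}\frac{x^ay^b}{a!\,b!\,2^b}.$$

Apply Lemma 2 to the matrices $\varepsilon^jB_j/\sqrt{j!}$. We obtain matrices $A_j^\varepsilon$ satisfying (14) such that

$$\operatorname{rank}\sum_j\sqrt{j!}\,\varepsilon^{-j}f_j(\theta)A_j^\varepsilon\le k\qquad(\theta\in\Theta).$$

By (14), they have a limit $(A_j)$ along some sequence $\varepsilon\to0$. The limit satisfies (14), and

$$\operatorname{rank}\sum_j\sqrt{j!}\,p_j(x,y)A_j\le k.$$

This holds for all real $x,y$. As the minors are polynomials, it holds for all complex $x,y$.

Now $p_j(x,y)$ is the coefficient of $s^j$ in $\exp(xs+ys^2/2)$. Therefore

$$\sqrt{j!}\,p_j\big(\sqrt2\,xe^{i\phi},-e^{2i\phi}\big)=\pi^{1/4}e^{x^2/2}e^{ij\phi}h_j(x).$$

So the matrix $M(x,\phi)$ of Lemma 3 has rank at most $k$ everywhere.

*Step 2: comparison of traces.* The function

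$$u(x)=\rho^{-1}\langle\operatorname{tr}Y(x,\phi)\rangle=\rho^{-1}\sum_j\|A_j\|^2h_j(x)^2$$

is a probability density. Its second moment is at most $N$, because $\int x^2h_j^2=j+\frac12$.

Let $w(x)=\{1-x^2/(5N)\}_+$. Then $\int uw\ge\frac45$ and $\int w^2=\frac{16}{15}\sqrt{5N}$. By the Cauchy–Schwarz inequality, $\int u^2\ge3/(5\sqrt{5N})$.

Since $Y$ is non-negative of rank at most $k$, we have $(\operatorname{tr}Y)^2\le k\operatorname{tr}Y^2$. Lemma 3 now gives

$$\frac{3\rho^2}{5\sqrt{5N}}\le\rho^2\int u^2\le k\Big\langle\int\operatorname{tr}Y^2\,dx\Big\rangle\le\frac{\sqrt2}\pi k\rho.$$

Hence $\rho^2\le\{250/(9\pi^2)\}k^2N\le3k^2N$. □

**Proof of Theorem 6.** By (6), $k\ge1$. As before, we may assume that $Q(\Psi)$ is invertible of size $\rho\ge1$. Write $\Psi=\sum_je^{i\omega_jx}B_j$ with distinct real $\omega_j$.

The matrix $\sum_j\exp(i\omega_jm-\omega_j^2v/2)B_j$ has rank at most $k$ on $\Theta$, hence on $\mathbb C^2$ by analytic continuation. Take $v=-2it$ and apply Lemma 2. Then

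$$M(m,t)=\sum_je^{i(\omega_jm+\omega_j^2t)}A_j$$

has rank at most $k$ on $\mathbb R^2$. Put $Y=MM^*$. The mean value of $\operatorname{tr}Y$ over $\mathbb R^2$ is $\rho$.

The mean value of $\operatorname{tr}Y^2$ is the sum of $\operatorname{tr}(A_aA_b^*A_cA_d^*)$ over the indices with

$$\omega_a+\omega_c=\omega_b+\omega_d,\qquad\omega_a^2+\omega_c^2=\omega_b^2+\omega_d^2.$$

As in the scalar computation of Zygmund (1974), these equations force $(a,c)=(b,d)$ or $(a,c)=(d,b)$. By (14), the mean value is $2\rho-\sum_j\operatorname{tr}(A_jA_j^*)^2<2\rho$. Averaging $(\operatorname{tr}Y)^2\le k\operatorname{tr}Y^2$ gives $\rho^2<2k\rho$. □

## References

Améndola, C., Faugère, J.-C. and Sturmfels, B. (2016) Moment varieties of Gaussian mixtures. *J. Algebraic Statist.*, **7**, 14–28.

Buczyński, J. (2026) Cactus barriers. arXiv:2602.11309.

Dacunha-Castelle, D. and Gassiat, E. (1997) The estimation of the order of a mixture model. *Bernoulli*, **3**, 279–299.

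di Dio, P.J. (2019) The multidimensional truncated moment problem: shape and Gaussian mixture reconstruction from derivatives of moments. arXiv:1907.00790.

Dvir, Z., Garg, A., Oliveira, R. and Solymosi, J. (2018) Rank bounds for design matrices with block entries and geometric applications. *Discrete Anal.*, Paper 5.

Efremenko, K., Garg, A., Oliveira, R. and Wigderson, A. (2018) Barriers for rank methods in arithmetic complexity. In *Proceedings of ITCS 2018*.

Fogarty, J. (1968) Algebraic families on an algebraic surface. *Amer. J. Math.*, **90**, 511–521.

Folland, G.B. (1989) *Harmonic Analysis in Phase Space*. Princeton, NJ: Princeton University Press.

García-Marco, I., Koiran, P. and Pecatte, T. (2017) Reconstruction algorithms for sums of affine powers. In *Proceedings of ISSAC 2017*.

Gassiat, E. and Naulet, Z. (2026) Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

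Gurvits, L. (2004) Classical complexity and quantum entanglement. *J. Comput. System Sci.*, **69**, 448–484.

Jacobson, N. (1943) *The Theory of Rings*. New York: American Mathematical Society.

James, L.F., Priebe, C.E. and Marchette, D.J. (2001) Consistent estimation of mixture complexity. *Ann. Statist.*, **29**, 1281–1296.

Kalai, A.T., Moitra, A. and Valiant, G. (2010) Efficiently learning mixtures of two Gaussians. In *Proceedings of STOC 2010*.

Kayal, N., Koiran, P., Pecatte, T. and Saha, C. (2015) Lower bounds for sums of powers of low degree univariates. In *Proceedings of ICALP 2015*.

Kempf, G. and Ness, L. (1979) The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Math. 732, pp. 233–243. Berlin: Springer-Verlag.

Keribin, C. (2000) Consistent estimation of the order of mixture models. *Sankhyā A*, **62**, 49–66.

Lindsay, B.G. (1989) Moment matrices: applications in mixtures. *Ann. Statist.*, **17**, 722–740.

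Liu, A. and Moitra, A. (2021) Settling the robust learnability of mixtures of Gaussians. In *Proceedings of STOC 2021*.

Lovitz, B. (2026) Explicit tensors beyond the linear flattening barrier. arXiv:2610.08504.

Pinelis, I. (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, **22**, 1679–1706.

Reardon-Smith, O. (2026) Exponential lower bounds on ranks in fermionic and bosonic linear optics. arXiv:2610.03699.

Strichartz, R.S. (1977) Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations. *Duke Math. J.*, **44**, 705–714.

Zygmund, A. (1974) On Fourier coefficients and transforms of functions of two variables. *Studia Math.*, **50**, 189–201.
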